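\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\ttop}{\mathsf T}

\title{Resonance and the Frank-and-Wolfe theorem\\ for convex polynomial constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theorem of Frank and Wolfe, by which quadratic functions attain their finite infima on polyhedra, survives the addition of one convex polynomial constraint, but not that of two convex quadratic ones. We determine exactly which finite families of convex polynomials may be added. The answer is arithmetic: attainment can fail if and only if a product of orders of growth at infinity equals a product of orders of contact at finite points. For generic convex polynomials of even degree $p$ any number of constraints is allowed, unless $p=2^k$, in which case the largest number allowed is $k$. We obtain classes of Frank-and-Wolfe sets beyond the Motzkin sets which are stable under intersection, and we show that a hyperplane section of a convex Frank-and-Wolfe set may lose the property.

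\medskip\noindent
\textbf{Keywords:} Quadratic optimization --- convex polynomials --- resonance --- Frank-and-Wolfe theorem
\end{abstract}

\section{Introduction}

This paper is about the question which nonlinear convex constraints the theorem of Frank and Wolfe \cite{FW} can bear. Following Mart\'inez-Legaz, Noll and Sosa \cite{MNS}, we call a nonempty set an \emph{FW}-set if all finite infima of quadratic functions over it are attained. We consider the sets
\begin{equation}\label{F}
F=\{x\in P:\ g_i(T_ix)\le \ell_i(x),\ i=1,\dots,m\},
\end{equation}
where the $g_i:\R^{n_i}\to\R$ are convex polynomials, $P\subset\R^n$ is a convex polyhedron, and $T_i:\R^n\to\R^{n_i}$, $\ell_i:\R^n\to\R$ are affine. We refer to $n,P,T_i,\ell_i$ as the \emph{linear data}.

The classical theorem is the case $m=0$. Luo and Zhang \cite{LZ} showed that $F$ is an \emph{FW}-set if $m=1$ and $g_1$ is quadratic, and that two quadratic constraints are too many. Belousov and Klatte \cite{BK} conjectured that one convex polynomial constraint of any degree is allowed, and this was recently proved by Lee, Li and Pham \cite{LLP}. For $m\ge2$ the positive results known to us are of two kinds. Some impose convexity, quasi-convexity or conditions at infinity on the objective \cite{BK,BT,DHP,LZ}. The others go back to Kummer \cite{Ku} and concern Motzkin sets $K+D$, with $K$ compact and $D$ a polyhedral cone; see \cite{MNS}, and \cite{DS} for mixed-integer programs.

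One might conclude that outside the Motzkin class a single nonlinear constraint is the limit. We show that this limit is a peculiarity of the degree two. Theorem \ref{main} gives a necessary and sufficient condition on $g_1,\dots,g_m$ for \eqref{F} to be an \emph{FW}-set whatever the linear data. The only obstruction is a multiplicative relation between certain integers attached to the $g_i$, which we call a \emph{resonance}. For generic convex polynomials of degree $p$ the outcome is as follows:
\[
\begin{array}{l|ccccccccc}
\text{degree } p&2&4&6&8&10&12&14&16&18\\ \hline
\text{number of constraints allowed}&1&2&\infty&3&\infty&\infty&\infty&4&\infty
\end{array}
\]
The first column is the result of Luo and Zhang. In the other columns the number guaranteed so far, by \cite{LLP}, was one. In the absence of resonance we obtain attainment not only for quadratics, but for every polynomial whose Hessian is bounded below.

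We also take up two questions on invariance from \cite[Sect.~5]{MNS}. The first asks for classes of \emph{FW}-sets which are stable under the usual operations, and we find such classes beyond the Motzkin sets. The second, left open there, asks whether the intersection of an \emph{FW}-set with a linear subspace is an \emph{FW}-set. The answer is no, even for convex sets.

The paper is organized as follows. Section \ref{sec:res} defines resonance, states the main theorem, and shows that every resonance leads to a counterexample. Section \ref{sec:graded} studies convex polynomials along sequences whose coordinates have different orders of magnitude. This is used in section \ref{sec:proof} to prove attainment. Sections \ref{sec:inv} and \ref{sec:sections} treat the two questions on invariance.

\section*{Notations}

Quadratic functions are polynomials of degree at most two. The unit vectors of $\R^n$ are $e_1,\dots,e_n$, and $\mathbf 1=(1,\dots,1)$. We write $\theta\odot x=(\theta_1x_1,\dots,\theta_nx_n)$ and $x^\alpha=\prod_j x_j^{\alpha_j}$, and apply $\exp$ and $\log$ to vectors coordinatewise. For nonnegative sequences, $u\lesssim v$ means $u=O(v)$, $u\ll v$ means $u=o(v)$, and $u\asymp v$ means $u\lesssim v\lesssim u$. A convex polynomial $h$ is \emph{normalized} if $h(0)=0$ and $\nabla h(0)=0$. In that case $h\ge0$.

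We use two known attainment results. By Belousov's theorem \cite[Thm.~3]{BK}, a convex polynomial which is bounded below on a nonempty set defined by finitely many convex polynomial inequalities attains its infimum there. By Kummer's theorem \cite{Ku}, see also \cite[Thm.~2]{MNS}, the sum of a nonempty compact set and a polyhedral convex cone is an \emph{FW}-set. The latter is needed only in section \ref{sec:sections}.

\section{Resonant families}\label{sec:res}

We attach two finite sets of integers to a convex polynomial.

\begin{definition}
Let $g$ be a convex polynomial. On a line along which $g$ is not affine, write
\[
g(x+sd)=c_0+c_1s+c_rs^r+\dots+c_ps^p,\qquad 2\le r\le p,\quad c_rc_p\neq0 .
\]
We call $p$ a \emph{growth order} and $r$ a \emph{contact order} of $g$. The sets of all growth orders and of all contact orders, as $x$ and $d$ vary, are denoted by $G(g)$ and $C(g)$.
\end{definition}

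\begin{remark}\label{basic}
By convexity $p,r$ are even and $c_p,c_r>0$. If $g$ is affine, both sets are empty. Otherwise $2\in C(g)$, since the Hessian does not vanish identically. If $T$ and $\ell$ are affine, then $G(g\circ T-\ell)\subset G(g)$ and $C(g\circ T-\ell)\subset C(g)$.
\end{remark}

\begin{definition}
A family $(g_1,\dots,g_m)$ of convex polynomials is \emph{resonant} if there are disjoint nonempty sets $I,J\subset\{1,\dots,m\}$ and orders $p_i\in G(g_i)$, $r_j\in C(g_j)$ such that
\begin{equation}\label{resonance}
\prod_{i\in I}p_i=\prod_{j\in J}r_j .
\end{equation}
\end{definition}

A polynomial is \emph{weakly convex} if it is the sum of a convex polynomial and an arbitrary quadratic function, or equivalently, if its Hessian is bounded below. Our main result is the following:

\begin{theorem}\label{main}
For convex polynomials $g_1,\dots,g_m$ the following are equivalent:
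\begin{enumerate}
\item[\rm(1)] The family $(g_1,\dots,g_m)$ is not resonant.
\item[\rm(2)] For all linear data such that the set $F$ in \eqref{F} is nonempty, every weakly convex polynomial which is bounded below on $F$ attains its infimum on $F$.
\item[\rm(3)] For all linear data, the set $F$ in \eqref{F} is empty or an FW-set.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication (2) $\Rightarrow$ (3) is trivial, and (1) $\Rightarrow$ (2) is proved in section \ref{sec:proof}. Here we prove (3) $\Rightarrow$ (1), by a construction modelled on \cite[Example 2]{LZ}.

Suppose \eqref{resonance} holds, and let $N\ge2$ be the common value. Put $a=|I|$, $b=|J|$. Restrict each $g_i$, $i\in I\cup J$, to a line realizing the order in question, and subtract the part $c_0+c_1s$. This gives univariate polynomials $\varphi_1,\dots,\varphi_a$ of degrees $p_i$, and $\psi_1,\dots,\psi_b$ vanishing at $0$ to the orders $r_j$. All of them are nonnegative and increasing on $[0,\infty)$. The composition $\Phi=\varphi_a\circ\dots\circ\varphi_1$ has degree $N$, and $\Psi=\psi_b\circ\dots\circ\psi_1$ vanishes at $0$ to order $N$. Let $A>0$ be the highest coefficient of $\Phi$ and $B>0$ the lowest coefficient of $\Psi$. Choose $C\ge1$ such that
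\[
\Phi(x)\ge Ax^N(1-C/x)\quad(x\ge1),\qquad \Psi(y)\ge By^N(1-Cy)\quad(0\le y\le1).
\]
Let $F$ be the set of all $(x_0,\dots,x_a,y_0,\dots,y_b)$ with
\[
x_0\ge4C,\qquad 0\le y_0\le \tfrac1{4C},\qquad \varphi_i(x_{i-1})\le x_i\ \ (1\le i\le a),\qquad \psi_j(y_{j-1})\le y_j\ \ (1\le j\le b).
\]
It has the form \eqref{F}, where for $i\notin I\cup J$ we take $T_i=0$ and $\ell_i=g_i(0)$. Consider
\[
q=\frac{x_ay_b}{AB}-Nx_0y_0+N-1+My_0,\qquad M=2NC(1+2N)+1 .
\]
On $F$ we have $x_a\ge\Phi(x_0)$ and $y_b\ge\Psi(y_0)$. With $z=x_0y_0$ this gives
\[
q\ge z^N(1-C/x_0-Cy_0)-Nz+N-1+My_0 .
\]
The bracket is at least $\frac12$, so $q\ge N-1>0$ if $z^{N-1}\ge2N$. If $z^{N-1}<2N$, then $z<2N$ and $z^N(C/x_0+Cy_0)=Cy_0z^{N-1}(1+z)\le(M-1)y_0$, whence
\[
q\ge(z^N-Nz+N-1)+y_0 .
\]
Both summands are nonnegative. The first vanishes only for $z=1$, and then $y_0>0$. Thus $q>0$ on $F$. On the other hand, take $x_0=k$, $y_0=1/k$, with equality in the constraints involving $\varphi_i,\psi_j$. Then $x_ay_b\to AB$ and $q\to0$ as $k\to\infty$. So $F$ is not an \emph{FW}-set.
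\end{proof}

\begin{remark}
A family with $m\le1$ is never resonant. Theorem \ref{main} therefore contains the attainment theorems of \cite{FW}, \cite[Thm.~2]{LZ} and \cite{LLP}. Statement (2) does not extend to cubic objectives, as program $(P)$ in \cite[Example 3]{MNS} shows for one quadratic constraint.
\end{remark}

Call a convex polynomial \emph{elliptic} if its Hessian is positive definite at every point and its leading form is positive definite. This is the generic case. Indeed, for even $p$ the convex polynomials of degree at most $p$ form a convex cone which has $g_*=\|x\|^2+\|x\|^p$ as an interior point. Every interior point $g$ is elliptic of degree $p$, because $g-\varepsilon g_*$ is convex for small $\varepsilon>0$.

\begin{corollary}\label{elliptic}
Let $g_1,\dots,g_m$ be elliptic of degrees $p_1,\dots,p_m$. Then all nonempty sets \eqref{F} are FW-sets if and only if no $p_i$ is of the form $2^k$ with $k\le m-1$.
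\end{corollary}

\begin{proof}
Here $G(g_i)=\{p_i\}$ and $C(g_i)=\{2\}$, so \eqref{resonance} reads $\prod_{i\in I}p_i=2^{|J|}$. This forces $p_i=2^k$ with $k\le|J|\le m-1$ for each $i\in I$. Conversely, for such a $p_i$ take $I=\{i\}$ and let $J$ consist of $k$ other indices.
\end{proof}

\begin{example}
The polynomial $s^6$ has $6$ both as a growth order and as a contact order, so two constraints built from it can destroy attainment. For $s^6+\varepsilon s^2$ with $\varepsilon>0$, no number of constraints can. For $s^4+\varepsilon s^2$, two constraints are always harmless, while three are not.
\end{example}

\section{Convex polynomials along graded sequences}\label{sec:graded}

To prove attainment we shall choose coordinates in which the entries of a minimizing sequence have different orders of magnitude, and then multiply these entries by constants. In this section we find rescalings which preserve the constraints.

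We begin with two known facts. The second is essentially \cite[Lemma 2.6]{LLP}.

\begin{lemma}\label{structure}
{\rm(a)} Let $h\ge0$ be a convex polynomial with $h(0)=0$. Then its zero set $Z$ is a linear subspace, and $h(x+z)=h(x)$ for all $x$ and all $z\in Z$.

{\rm(b)} Every weakly convex polynomial can be written as $h+q$, where $q$ is quadratic and $h$ is a normalized convex polynomial with $2\notin G(h)$.
\end{lemma}

\begin{proof}
(a) The set $Z$ is convex and contains $0$, and a polynomial vanishing on a segment vanishes on the whole line. So $Z$ is a subspace. For $z\in Z$ the convex function $s\mapsto h(x+sz)$ is bounded above by $\frac12h(2x)+\frac12h(2sz)=\frac12h(2x)$, hence is constant.

(b) It suffices to treat a normalized convex polynomial $g$. By convexity
\[
V=\{d: g(sd)=O(s^2)\text{ as }|s|\to\infty\}
\]
is a subspace. For $d\in V$ we have $g(sd)=cs^2$, and so $0\le g(x+sd)\le\frac12g(2x)+2cs^2$. Hence $g(x+sd)=g(x)+s\,d^\ttop\nabla g(x)+s^2c(x)$, where the polynomial $c(x)$ is bounded and therefore constant. It follows that $g+s\,d^\ttop\nabla g$ is convex for every $s\in\R$, so $d^\ttop\nabla g$ is affine.

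Let $\Pi$ be the orthogonal projection onto $V^\perp$ and put $h=g\circ\Pi$. As the $V$-component of $\nabla g$ is affine, integration along the segment $[\Pi x,x]$ shows that $g-h$ is quadratic. If $h(x+sd)=O(s^2)$, then $g(s\Pi d)\le\frac12h(-x)+\frac12h(x+2sd)=O(s^2)$. Thus $\Pi d\in V\cap V^\perp=\{0\}$, and $h$ is constant in the direction $d$. So $2\notin G(h)$.
\end{proof}

\begin{definition}
A sequence $t^k\in(0,\infty)^n$, which we write as $t=(t_1,\dots,t_n)$ without the index $k$, is \emph{graded} if $t_1\gg t_2\gg\dots\gg t_n$, each $t_j$ tends to $\infty$ or to $0$, and $t^\alpha$ converges in $[0,\infty]$ for every $\alpha\in\mathbb Z^n$. The index $j$ is \emph{large} if $t_j\to\infty$, and \emph{small} if $t_j\to0$.
\end{definition}

The word ``eventually'' will always mean for all sufficiently large $k$. Along a graded sequence any two monomials are related by $\ll$, $\asymp$ or $\gg$. If $t$ is graded, then so is $\theta\odot t$ for every fixed $\theta\in(0,\infty)^n$. We put $t_0=1$. Every nonzero affine function $\Lambda$ then has a unique \emph{leading term} $\lambda t_\omega$, with $\omega\in\{0,\dots,n\}$, such that $\Lambda(t)/(\lambda t_\omega)\to1$.

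The next lemma is the familiar iterated extraction of limit directions, known in non-standard analysis as Goze's decomposition.

\begin{lemma}\label{grading}
Every sequence in $\R^n$ has a subsequence of the form $y+\sum_{j=1}^\nu t_j^kd_j$, where $0\le\nu\le n$, the vectors $d_j$ are orthonormal, and $(t_1,\dots,t_\nu)$ is graded.
\end{lemma}

\begin{proof}
We pass to subsequences freely. If $x^k$ is unbounded, arrange that $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to d_1$, and put $t_1^k=d_1^\ttop x^k$. Then $t_1^k/\|x^k\|\to1$, and the remainder $x^k-t_1^kd_1\in d_1^\perp$ is $o(t_1^k)$. Repeat this until the remainder is bounded. Let it converge to $y$, subtract $y$, and go on extracting limit directions from the resulting null sequence until the remainder vanishes. This takes at most $n$ extractions in all. A diagonal argument makes all $t^\alpha$ converge.
\end{proof}

Fix a graded sequence $t$. For a normalized convex polynomial $h$ let $S(h)$ be the set of indices $j$ for which $s\mapsto h(se_j)$ is not identically zero. For $j\in S(h)$, let $p_j$ be the highest exponent in $h(se_j)$ if $j$ is large, and the lowest exponent if $j$ is small. Thus $p_j\in G(h)$ in the first case and $p_j\in C(h)$ in the second. We call the $t_j^{p_j}$, $j\in S(h)$, the \emph{axis monomials} of $h$. By Lemma \ref{structure}(a), $h$ does not depend on the variables $x_j$ with $j\notin S(h)$.

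The axis monomials determine the size of $h(t)$. When all indices are small, this is a variant of Schulz's normal form \cite{Sch} for convex functions of finite type.

\begin{lemma}\label{size}
Let $h$ be a normalized convex polynomial.

{\rm(a)} There is a constant $C$ such that for every $\theta\in(0,\infty)^n$ we have eventually
\[
h(\theta\odot t)\le C\sum_{j\in S(h)}\theta_j^{p_j}t_j^{p_j}.
\]

{\rm(b)} $t_j^{p_j}\lesssim h(t)$ for every $j\in S(h)$.
\end{lemma}

\begin{proof}
(a) By convexity $h(x)\le\frac1n\sum_jh(nx_je_j)$. Moreover $h(se_j)/s^{p_j}$ has a finite limit as $s\to\infty$ if $j$ is large, and as $s\to0$ if $j$ is small.

(b) Let $h=\sum c_\alpha x^\alpha\ne0$. Among the monomials occurring in $h$ let $t^\beta$ be one of maximal order of magnitude, and put $\Delta=\{\alpha:c_\alpha\ne0,\ t^\alpha\asymp t^\beta\}$. For $\theta\in\R^n$ define
\[
H(\theta)=\lim_{k\to\infty}\frac{h(\theta\odot t)}{t^\beta}=\sum_{\alpha\in\Delta}c_\alpha\big(\lim t^{\alpha-\beta}\big)\theta^\alpha .
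\]
This is a nonzero convex polynomial with $H\ge0$ and $H(0)=0$. By Lemma \ref{structure}(a) its zero set is a proper subspace of $\R^n$.

Let $W=\{w:(\alpha-\beta)^\ttop w=0\text{ for all }\alpha\in\Delta\}$. The sequences $(\alpha-\beta)^\ttop\log t$, $\alpha\in\Delta$, are bounded, so $\log t$ stays within bounded distance of $W$. Since the gaps between the coordinates of $\log t$ tend to infinity, $W$ contains a vector $w$ with pairwise distinct coordinates. We have $H(\exp(sw))=\exp(s\beta^\ttop w)H(\mathbf 1)$ for all $s\in\R$. By Vandermonde's determinant the vectors $\exp(sw)$ span $\R^n$, so they cannot all be zeros of $H$. Hence $H(\mathbf1)>0$, that is, $h(t)\asymp t^\beta$. As the axis monomials occur in $h$, the claim follows.
\end{proof}

\begin{definition}
A \emph{link} $j\to i$ of \emph{order} $p$ consists of indices $i,j\in\{1,\dots,n\}$ and an integer $p\ge2$ such that $t_i\asymp t_j^p$. Its \emph{head} is $i$. A vector $w\in\R^n$ is \emph{admissible} for a set $\Gamma$ of links if $w_i>p\,w_j$ for every link $j\to i$ of order $p$ in $\Gamma$.
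\end{definition}

The two ends of a link are both large or both small, and we call the link large or small accordingly. A \emph{chain} is a nonempty string of links $j_0\to j_1\to\dots\to j_l$. Its order $\rho$ is the product of the orders of its links, so that $t_{j_l}\asymp t_{j_0}^\rho$. Since $t_{j_0}$ tends to $0$ or $\infty$, the order depends only on $j_0$ and $j_l$, and the indices in a chain are pairwise distinct.

\begin{lemma}\label{links}
Let $g$ be a convex polynomial with $g(t)\le0$. There is a finite set $\Gamma(g)$ of links with the following properties:
\begin{enumerate}
\item[\rm(a)] All links of $\Gamma(g)$ have the same head. Their orders belong to $G(g)$ if they are large, and to $C(g)$ if they are small.
\item[\rm(b)] If $w$ is admissible for $\Gamma(g)$, then for every sufficiently large $s$ we have eventually $g(\exp(sw)\odot t)\le0$.
\end{enumerate}
\end{lemma}

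\begin{proof}
Write $g=h-\Lambda$ with $h$ normalized and $\Lambda$ affine, so that $0\le h(t)\le\Lambda(t)$. If $\Lambda=0$, then $S(h)=\emptyset$ by Lemma \ref{size}(b). So $g=0$, and we take $\Gamma(g)=\emptyset$.

Otherwise $\Lambda$ has a leading term $\lambda t_\omega$ with $\lambda>0$, and Lemma \ref{size}(b) gives
\begin{equation}\label{axis}
t_j^{p_j}\lesssim t_\omega\qquad\text{for all }j\in S(h).
\end{equation}
Let $S'$ be the set of $j\in S(h)$ with $t_j^{p_j}\asymp t_\omega$, which is empty if $\omega=0$. Let $\Gamma(g)$ consist of the links $j\to\omega$ of order $p_j$, $j\in S'$. Then (a) holds. By Lemma \ref{size}(a), with $\theta_0=1$ and a constant $C'$ independent of $\theta$,
\[
\limsup_{k\to\infty}\frac{g(\theta\odot t)}{t_\omega}\le C'\sum_{j\in S'}\theta_j^{p_j}-\lambda\theta_\omega .
\]
For $\theta=\exp(sw)$ with $w$ admissible and $s$ large, the right-hand side is negative.
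\end{proof}

\section{The Frank-and-Wolfe theorem for non-resonant families}\label{sec:proof}

We now turn to the objective. Let $t$ be graded, and put
\[
L=\operatorname{span}\{e_j: j\text{ large}\}.
\]
Let $f=h+q$ be a weakly convex polynomial, decomposed as in Lemma \ref{structure}(b). By the \emph{terms} of $f$ we mean the non-constant monomials occurring in $q$, evaluated at $t$ and taken without their coefficients, together with the axis monomials of $h$. Since $2\notin G(h)$, an axis monomial with a large index has exponent at least $4$.

The following proposition is the core of the argument. It lists the three ways in which a sequence can resist improvement by admissible rescalings.

\begin{proposition}\label{core}
Let $\Gamma$ be a finite set of links and $\gamma\in\R$. Suppose that $\limsup f(t)\le\gamma$, and that for every $w$ admissible for $\Gamma$ and every sufficiently large $s$ we have eventually
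\begin{equation}\label{lower}
f(\exp(sw)\odot t)\ge\gamma .
\end{equation}
Then at least one of the following holds:
\begin{enumerate}
\item[\rm(A)] $f$ is constant on $L$, with value at most $\gamma$.
\item[\rm(B)] $\Gamma$ contains a chain of large links and a chain of small links of the same order.
\item[\rm(C)] $\Gamma$ contains a large link $j\to\omega$ of order $2$ such that $x_\omega$ has a positive coefficient in $q$ and every term of $f$ is $\lesssim t_\omega$.
\end{enumerate}
\end{proposition}

\begin{proof}
Call a term $\mu$ \emph{dominant} if $1\lesssim\mu$ and all terms are $\lesssim\mu$. Call it \emph{negative} if it occurs in $q$ with a negative coefficient.

\medskip
1) Suppose that no dominant term is negative. If some term tends to infinity, then there is a dominant term $\mu\to\infty$, and all negative terms are $\ll\mu$. With Lemma \ref{size}(b) we get $f(t)\to\infty$, contrary to the hypothesis. So all terms are bounded, and in particular none of them involves large indices only. Hence $q$ is constant on $L$ and $h$ vanishes on $L$. A negative term must now tend to $0$, as it would otherwise be dominant. Therefore $\gamma\ge\limsup f(t)\ge f(0)$, and (A) holds.

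\medskip
2) From now on let $N$ be a negative dominant term, chosen of degree one if possible. For a term $\mu=t^\alpha$ put $w(\mu)=\alpha^\ttop w$. We claim that no $w\in\R^n$ has all of the following properties:
\begin{enumerate}
\item[(i)] $w_i\ge p\,w_j$ for every link $j\to i$ of order $p$ in $\Gamma$;
\item[(ii)] $w(N)>w(\mu)$ for every dominant term $\mu\ne N$;
\item[(iii)] $w(N)>0$ or $N\to\infty$.
\end{enumerate}
Suppose there is such a $w$. Replacing it by $w-\varepsilon\mathbf 1$ with a small $\varepsilon>0$ makes it admissible and preserves (ii) and (iii). Terms which are not dominant are $\ll N$. By Lemma \ref{size}(a) there are therefore constants $c>0$ and $C',C''\ge0$, independent of $s$, such that
\[
\limsup_{k\to\infty}\frac{f(\exp(sw)\odot t)-\gamma}{N}\le-c\,e^{sw(N)}+C'\sum_{\mu\ne N\text{ dominant}}e^{sw(\mu)}+C'' .
\]
Here $C''$ accounts for $(f(0)-\gamma)/N$, and is $0$ if $N\to\infty$. By (ii) and (iii) the right-hand side is negative for large $s$. This contradicts \eqref{lower} and proves the claim.

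\medskip
3) Assuming that (B) and (C) both fail, we construct a vector with properties (i)--(iii). Since $1\lesssim N$, we can write $N=t_a$ or $N=t_at_b$, where $a$ is large and $t_b\lesssim t_a$. For an index $j$, let $R(j)$ consist of $j$ and of the end points of all chains in $\Gamma$ starting at $j$. For $i\in R(a)$ define $\rho_i$ by $t_i\asymp t_a^{\rho_i}$. Thus $\rho_a=1$, and for $i\ne a$ the number $\rho_i\ge2$ is the order of a chain from $a$ to $i$.

Put $U=R(a)$ if $N=t_a$, and $U=R(a)\cup R(b)$ if $N=t_at_b$. Let $\eta=-1$ if $N=t_at_b$ with $b$ small and $N\to\infty$, and let $\eta=1$ in all other cases. For $K\ge\max\rho_i$ define
\[
w_i=\begin{cases}\eta\rho_i&\text{if }i\in R(a),\\ 0&\text{if }i\in U\setminus R(a),\\ -K&\text{if }i\notin U.\end{cases}
\]

To check (i), let $j\to i$ be a link of order $p$ in $\Gamma$. If $j\in R(a)$, then $i\in R(a)$ and $\rho_i=p\rho_j$, so equality holds. If $j\notin U$, then $p\,w_j\le-K\le w_i$. If $j\in U\setminus R(a)$, then $w_j=0$ and $i\in R(b)$. Here $w_i\ge0$ is clear for $\eta=1$, while for $\eta=-1$ the index $i$ is small, so that $w_i=0$.

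Property (iii) holds because $w(N)\ge1$ if $\eta=1$, and $N\to\infty$ if $\eta=-1$.

\medskip
4) It remains to check (ii). For large $K$ it holds for all terms involving an index outside $U$. So let $\mu\ne N$ be a dominant term with all its indices in $U$. Note that $\mu\asymp N$.

Suppose first that all indices of $N$ are large. Then $\eta=1$, all indices in $U$ are large, and $\mu\lesssim t_a^2$. The term $\mu$ cannot involve the index $a$. Indeed, it is not an axis monomial $t_a^p$, as $p\ge4$, and if it is a monomial of $q$, then $\mu/t_a\asymp N/t_a$ forces $\mu=N$ because $t$ is graded. If $\mu$ involves an index $i\in R(a)\setminus\{a\}$, then
\[
t_a^2\lesssim t_a^{\rho_i}\asymp t_i\lesssim\mu\asymp N\lesssim t_a^2 .
\]
This forces $\rho_i=2$, $\mu=t_i$ and $N=t_a^2$. So $a\to i$ is a link of order $2$ in $\Gamma$, and by the choice of $N$ the dominant term $t_i$ is not negative. That is alternative (C), which we excluded. Hence all indices of $\mu$ lie in $U\setminus R(a)$, and $w(\mu)=0<w(N)$.

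Suppose next that $N=t_at_b$ with $b$ small. The large indices of $U$ form the set $R(a)$, and the small ones form $R(b)$. A term with indices only in $R(a)$ is $\gtrsim t_a\gg N$, and one with indices only in $R(b)$ tends to $0$. Therefore $\mu=t_it_j$ with $i\in R(a)$, $j\in R(b)$. Write $t_j\asymp t_b^\sigma$. From $\mu\asymp N$ we get
\begin{equation}\label{balance}
t_a^{\rho_i-1}\,t_b^{\sigma-1}\asymp1 .
\end{equation}
If one of $\rho_i,\sigma$ were $1$, then so would be the other, and $\mu=N$. Thus $\rho_i\ge2$ is the order of a chain of large links, and $\sigma\ge2$ is the order of a chain of small links. If $N\asymp1$, then $t_b\asymp1/t_a$, and \eqref{balance} gives $\rho_i=\sigma$. That is alternative (B), which we excluded. So $N\to\infty$, $\eta=-1$, and $w(\mu)=-\rho_i<-1=w(N)$.

Thus $w$ satisfies (i)--(iii), which contradicts 2).
\end{proof}

Alternative (A) will produce a minimizer, and (B) a resonance. For a non-resonant family, (C) can occur only if there is a single nonlinear constraint.

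\begin{proof}[Proof of Theorem \ref{main}, $(1)\Rightarrow(2)$]
By Remark \ref{basic} we may absorb $T_i,\ell_i$ into $g_i$, and count the inequalities defining $P$ among the constraints. Thus $F=\{x\in\R^n:g_i(x)\le0,\ i=1,\dots,m\}$ for a non-resonant family, some members of which may be affine. Suppose that a weakly convex polynomial $f$ has a finite infimum $\gamma$ on $F$ which is not attained. Among all such counterexamples choose one with $n$ minimal.

Apply Lemma \ref{grading} to a minimizing sequence. Affine substitutions preserve non-resonance and weak convexity, so the restriction to $y+\operatorname{span}\{d_1,\dots,d_\nu\}$ is again a counterexample. Hence $\nu=n$, and after a change of coordinates we have a graded sequence $t$ in $F$ with $f(t)\to\gamma$. Put $\Gamma=\bigcup_i\Gamma(g_i)$. By Lemma \ref{links}(b) the hypothesis of Proposition \ref{core} holds. We show that each alternative leads to a contradiction.

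\medskip
1) Suppose (A) holds. We have $\operatorname{dist}(t,L)\to0$, so Belousov's theorem, applied to the convex quadratic $\operatorname{dist}(\cdot,L)^2$, gives a point in $F\cap L$. At this point $f\le\gamma$, so the infimum is attained.

\medskip
2) Suppose (B) holds. The links in the two chains have pairwise distinct heads. By Lemma \ref{links}(a) they come from pairwise distinct constraints. The orders of the large links are growth orders of their constraints, and those of the small links are contact orders. This is a resonance \eqref{resonance}.

\medskip
3) Suppose (C) holds, with a link $j\to\omega$ coming from $g=g_1$, say. Then $2\in G(g)$. Every non-affine convex polynomial has the contact order $2$, so by non-resonance $g_2,\dots,g_m$ are affine. We discard those which are constant, and let $P$ be the polyhedron defined by the others.

By minimality of $n$, each set $F\cap\{g_i=0\}$, $i\ge2$, is empty or carries a minimum of $f$, and this minimum exceeds $\gamma$. Hence eventually
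\begin{equation}\label{facets}
\text{no point $x\in F$ with $f(x)\le f(t)$ lies on a hyperplane $\{g_i=0\}$, $i\ge2$.}
\end{equation}

Write $f=h_0+q$ as above, and $g=h_1-\Lambda$ as in the proof of Lemma \ref{links}, with leading term $\lambda t_\omega$ of $\Lambda$. By (C) and \eqref{axis}, all axis monomials of $h_0$ and $h_1$ are $\lesssim t_\omega$. Since $\omega$ is large, neither polynomial depends on $x_\omega$. Moreover $t_j^2\asymp t_\omega$ is an axis monomial of $h_1$. Lemma \ref{size}, applied to $\theta\odot t$, gives
\begin{equation}\label{orders}
h_0(\theta\odot t)\lesssim t_\omega,\qquad h_1(\theta\odot t)\asymp t_\omega\qquad\text{for every }\theta\in(0,\infty)^n .
\end{equation}
For a fixed vector $d$ and $0<\delta<\frac12$ we have $t+d=(1-2\delta)t+\delta(2t)+\delta(d/\delta)$, and so $h_i(t+d)\le h_i(t)+\delta h_i(2t)+\delta h_i(d/\delta)$. As $\delta$ is arbitrary, \eqref{orders} yields
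\begin{equation}\label{shift}
h_i(t+d)\le h_i(t)+o(t_\omega),\qquad i=0,1 .
\end{equation}

\medskip
4) Let $A$ be the Hessian of $q$, and $\beta>0$ the coefficient of $x_\omega$ in $q$. We claim that $Ae_\omega=0$.

For large $l$ we have $A_{\omega l}=0$ by (C), since $t_\omega t_l\gg t_\omega$. In particular $A_{\omega\omega}=0$ and $\partial_\omega q(t)\to\beta$. Suppose $A_{\omega l}\ne0$ for a small $l$. Then the affine function $\partial_lq$ involves $x_\omega$, so its leading term has order of magnitude at least $t_\omega$. For a suitable $d=\pm e_l$ and some $\kappa>0$ we therefore have eventually $d^\ttop\nabla q(t)\le-3\kappa t_\omega$. Choose $\varepsilon>0$ with $\varepsilon(\beta+|A_{\omega l}|)<\kappa$, and put $v=d+\varepsilon t_\omega e_\omega$.

By \eqref{shift}, eventually $g(t+v)\le g(t)-\lambda\varepsilon t_\omega+o(t_\omega)<0$, so $g\le0$ on the segment $[t,t+v]$. By convexity of $h_0$ and \eqref{shift}, we have eventually, for all $s\in[0,1]$,
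\begin{align*}
f(t+sv)-f(t)&\le s\big(h_0(t+d)-h_0(t)\big)+s\,v^\ttop\nabla q(t)+\tfrac12s\,|v^\ttop Av|\\
&\le s\,t_\omega\big(-3\kappa+\varepsilon\beta+\varepsilon|A_{\omega l}|+o(1)\big)\le-s\kappa t_\omega .
\end{align*}
If the segment left $P$, its last point in $P$ would violate \eqref{facets}. So $t+v\in F$, while $f(t+v)\to-\infty$. This is impossible, and the claim follows.

\medskip
5) We now know that $f(x+se_\omega)=f(x)+\beta s$ and $g(x+se_\omega)=g(x)-\lambda s$. Put
\[
\pi(x)=x+\lambda^{-1}g(x)\,e_\omega,\qquad \tilde f=f\circ\pi=f+\beta\lambda^{-1}g .
\]
Then $g\circ\pi=0$, the polynomial $\tilde f$ is weakly convex, and $\tilde f(t)\le f(t)$. The map $\pi$ changes only the coordinate $x_\omega$, which it replaces by
\[
\pi(x)_\omega=\lambda^{-1}\big(h_1(x)-(\Lambda(x)-\lambda x_\omega)\big).
\]
For $x=\theta\odot t$ we have $\Lambda(x)-\lambda x_\omega=o(t_\omega)$. By \eqref{orders}, $\pi(x)_\omega$ is then eventually positive and $\asymp t_\omega$. So each affine $g_i$, $i\ge2$, is governed along $\pi(\theta\odot t)$ by the same term as along $t$, and this term has a negative coefficient. Hence eventually $\pi(\theta\odot t)\in F$ and $\tilde f(\theta\odot t)\ge\gamma$.

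Proposition \ref{core} therefore applies to $\tilde f$ with the empty set of links. Only (A) is possible, so $\tilde f\le\gamma$ on $L$.

Let $t'$ be the orthogonal projection of $t$ onto $L$. It is a graded sequence in $L$, and Lemma \ref{size} for $h_1|_L$ gives $h_1(t')\asymp t_\omega$. As before, the large coordinates of $\pi(t')\in L$ are eventually positive and of the same orders of magnitude as those of $t$. An affine $g_i$, $i\ge2$, whose leading term is constant or has a large index is thus eventually negative at $\pi(t')$. One whose leading term has a small index vanishes on $L$. So eventually $\pi(t')\in F$, and $f(\pi(t'))=\tilde f(t')\le\gamma$. The infimum is attained, and this last contradiction completes the proof.
\end{proof}

\begin{remark}\label{bounded}
The proof gives more for constraints in which $g_i$ is bounded below and $\ell_i$ is constant. Then $g=g_i\circ T_i-\ell_i$ is bounded below, and remains so under affine substitutions. It never produces a large link, for if $\omega$ is large, then \eqref{axis} gives $\omega\notin S(h)$, and $g(se_\omega)=g(0)-\lambda s$ is unbounded below. So attainment holds unless there is a resonance in which $I$ avoids all such indices. For instance, any number of ellipsoidal constraints $\|T_ix\|^2\le1$ may be combined with any number of elliptic constraints whose degrees are not powers of two.
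\end{remark}

\section{Invariance properties of polynomial \emph{FW}-sets}\label{sec:inv}

It is shown in \cite[Sect.~5]{MNS} that the Motzkin \emph{FW}-sets are stable under intersections, products, affine images and affine pre-images. Theorem \ref{main} tells us exactly which classes of convex polynomials generate a class of \emph{FW}-sets with the same stability.

For a class $\mathcal G$ of convex polynomials, let $\mathcal F(\mathcal G)$ consist of the affine images of all nonempty sets \eqref{F} with $m$ arbitrary and $g_i\in\mathcal G$, repetitions being allowed.

\begin{corollary}\label{classes}
The class $\mathcal F(\mathcal G)$ is closed under finite products and sums, affine images, nonempty finite intersections and nonempty affine pre-images. It consists of FW-sets if and only if the multiplicative semigroups generated by $\bigcup_{g\in\mathcal G}G(g)$ and by $\bigcup_{g\in\mathcal G}C(g)$ are disjoint.
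\end{corollary}

\begin{proof}
Stability under products and affine images, and hence under sums, is clear. Let $F_1,F_2$ be of the form \eqref{F} and let $S_1,S_2,T$ be affine. Then $S_1(F_1)\cap S_2(F_2)$ is an affine image of $\{(x,y)\in F_1\times F_2:S_1x=S_2y\}$, and $T^{-1}(S_1(F_1))$ is a projection of $\{(x,z):x\in F_1,\ S_1x=Tz\}$. Both sets are again of the form \eqref{F}.

Affine images of \emph{FW}-sets are \emph{FW}-sets \cite[Prop.~1]{MNS}. Since repetitions are allowed, some finite family from $\mathcal G$ is resonant precisely when the two semigroups meet. Now apply Theorem \ref{main}.
\end{proof}

\begin{example}
Let $\mathcal G$ consist of all polynomials whose Hessian is positive definite everywhere and none of whose growth orders is a power of two. Then $\mathcal F(\mathcal G)$ consists of \emph{FW}-sets. It contains the epigraph of $s^2+s^6$, which is not a Motzkin set, because it does not stay within bounded distance of its recession cone.
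\end{example}

\section{Sections of \emph{FW}-sets}\label{sec:sections}

Theorem \ref{main} is a statement about all linear data at once. A particular set built from a resonant family can still be an \emph{FW}-set, if its variables are not coupled so as to form the two chains. A single linear equation may then supply the missing coupling. This answers the open question in \cite[Sect.~5]{MNS}.

\begin{proposition}\label{section}
There are a convex FW-set $F\subset\R^6$ and a linear hyperplane $H$ such that $F\cap H$ is nonempty and not an FW-set.
\end{proposition}

\begin{proof}
Let $D$ be the disc $\{(u,v):u^2+v^2\le2v\}$. Put $K=D\times D$, with points $z=(u_1,v_1,u_2,v_2)$, and
\[
F=K\times\{(x,y):x^4\le y\},\qquad H=\{u_2=v_1\}.
\]

1) We show that $F$ is an \emph{FW}-set. Let $q=\alpha y^2+y(\beta x+\ell(z))+q_0(z,x)$ be bounded below on $F$, where $\ell$ is affine and $q_0$ quadratic. Then $\alpha\ge0$. If $\alpha>0$, then $q$ is coercive on $F$ and attains its infimum. So let $\alpha=0$. Letting $y\to\infty$ we see that $\beta x+\ell(z)\ge0$ on $K\times\R$, so $\beta=0$ and $\ell\ge0$ on $K$. We are left with minimizing
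\[
\psi(z,x)=x^4\ell(z)+q_0(z,x)
\]
over $K\times\R$. Let $(z_k,x_k)$ be a minimizing sequence. We may assume $|x_k|\to\infty$, as otherwise it has an accumulation point. Since $q_0(z_k,x_k)=O(x_k^2)$, we have $\ell(z_k)\to0$, and so $K_0=K\cap\{\ell=0\}$ is nonempty.

Write $\ell$ as the sum of two affine functions, one on each factor of $K$, each with minimum $0$ on $D$. Each of them is either zero, or vanishes at one point of $D$ and grows at least quadratically on $D$ with the distance from that point. Hence there are $z_k'\in K_0$ with $\|z_k-z_k'\|=O(\ell(z_k)^{1/2})$. For some constant $C$ it follows that
\[
\psi(z_k,x_k)-\psi(z_k',x_k)\ge x_k^4\,\ell(z_k)-C|x_k|\,\ell(z_k)^{1/2}\ge-\frac{C^2}{4x_k^2}\longrightarrow0 .
\]
So $\psi$ has the same infimum on $K_0\times\R$ as on $K\times\R$. On $K_0\times\R$ it agrees with $q_0$, and the infimum is attained by Kummer's theorem.

\medskip
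2) On $F\cap H$ we have $v_2\ge u_2^2/2=v_1^2/2\ge u_1^4/8$, and the last inequality is strict if $u_1\ne0$. Hence
\[
q:=8yv_2-4xu_1+3\ \ge\ (xu_1)^4-4xu_1+3\ \ge\ 0 .
\]
The second inequality is strict unless $xu_1=1$, and in that case the first is strict. So $q>0$ on $F\cap H$. Now let $u_1\to0^+$, keep both points $(u_i,v_i)$ on the lower boundary of $D$, and take $x=1/u_1$, $y=x^4$. Then $8v_2/u_1^4\to1$, so $q\to0$. The infimum $0$ is not attained.
\end{proof}

\begin{remark}
The resonance at work here is $4=2\cdot2$. Since $F\cap H$ is the pre-image of $F$ under the inclusion of $H$ in $\R^6$, Proposition \ref{section} also shows that the range condition in \cite[Prop.~5]{MNS} cannot be dropped.
\end{remark}

\end{document}
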